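# Collusion-Free Teaching Sequences of Length Linear in the VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zilles, Lange, Holte and Zinkevich (2011) call a teaching protocol collusion-free if it does not depend on the names of instances, concepts and labels. They leave aside how many examples the best such protocol needs. The best general bound known for their own protocols is quadratic in the VC-dimension $d$. Under the older notion of collusion due to Goldman and Mathias, quadratically many examples have recently been shown to be necessary.

We show that a single collusion-free protocol is optimal for all finite concept classes simultaneously. If the examples are presented as a sequence, it uses $O(d)$ of them, which is tight. If they are presented as an unordered batch in which an example may occur twice, it uses $O(d\log\log d)$. The second bound also holds for ordinary sets of examples whenever every instance has a duplicate. In all these settings the Goldman–Mathias condition requires $\Omega(d^2)$ examples in the worst case.

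The bounds rest on a theorem about the symmetries of VC classes: for every concept there are at most $960d$ instances such that each automorphism of the class that fixes these instances also fixes the concept.

**Keywords:** Teaching dimension, Collusion, VC-dimension, Automorphism groups

## 1. Introduction

The number of random examples needed for learning a concept class to a fixed accuracy is proportional to its VC-dimension $d$. A long-standing goal in the theory of teaching is a comparable statement for helpful examples. Can a cooperative teacher make a learner identify any target concept exactly, from $O(d)$ examples and without coding tricks?

The answer depends on what counts as a coding trick. Goldman and Mathias (1996) require that the learner still succeeds when further consistent examples are added to those chosen by the teacher. For this notion the answer is now known to be negative. Recursive teaching needs $O(d^2)$ examples (Hu et al., 2017), and there are classes on which no valid protocol does better (Hanneke and Shaeiri, 2026).

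Zilles et al. (2011) argued that this requirement is too strict for cooperating partners, and proposed a different one. Teacher and learner may follow any common strategy, but they share no representation of the class. Their behaviour must be invariant under permuting the instances, permuting the concepts, and exchanging the two labels at any instance. Zilles et al. gave two protocols of this kind and observed that neither is optimal. This paper studies the optimal one.

A small example shows what invariance permits. Arrange the instances $0,\dots,6$ in a cycle, and let the concepts be the seven pairs of neighbouring instances. The symmetries of this class are the rotations and reflections of the cycle. The two examples
$$(0,-),\ (1,-)$$
are consistent with four concepts, so they are far from being a teaching set. Yet only the identity fixes both of them. A learner who receives them in this order can tell all concepts apart without using any names, and the sequence may stand for the concept $\{2,3\}$. As an unordered set, the same examples cannot stand for $\{2,3\}$, because the reflection $x\mapsto 1-x$ preserves the set and moves the concept.

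The teacher thus has to eliminate competing symmetries rather than competing concepts. Our main result is that $O(d)$ examples always suffice for this, however large the class and its symmetry group are. The proof sorts the symmetries by the Hamming distance over which they move the target. Any one scale of distances may need about $d$ examples, and the number of scales is unbounded. We first pass through the scales from fine to coarse and fix a few instances at each. After this preparation the difficulties of all scales add up to $O(d)$, because a coarse symmetry carries along every pattern produced by the finer ones. A second pass, from coarse to fine, removes all remaining symmetries that move the target.

It follows that the optimal collusion-free protocol for sequences has worst-case sample complexity $\Theta(d)$. Most of the order can be dispensed with: if the teacher may merely stress some examples by giving them twice, $O(d\log\log d)$ examples suffice. For sets without repetition we prove this bound when every instance has a duplicate, and the bound $d$ when the number of symmetries is a prime power. For sets and arbitrary classes we do not improve on $O(d^2)$.

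## 2. Related work

The teaching dimension goes back to Goldman and Kearns (1995) and Shinohara and Miyano (1991). Zilles et al. (2011) introduced the subset teaching dimension (STD) and the recursive teaching dimension (RTD). Their class of all one- and two-element sets shows that STD is unbounded already at VC-dimension 2. Simon and Zilles (2015) asked whether RTD is $O(d)$. Hu et al. (2017) proved the bound $O(d^2)$, and matching lower bounds were given by Chen et al. (2026) and by Hanneke and Shaeiri (2026).

The optimal sample complexity under the Goldman–Mathias condition is the no-clash teaching dimension (NCTD) of Kirkpatrick et al. (2019). The lower bound of Hanneke and Shaeiri applies to it as well. Our invariant teaching dimension plays the same role for the notion of Zilles et al.

Mansouri et al. (2022) defined a variant of STD that is at most $d$. Their model does not require invariance, so teacher and learner may agree on one of several symmetric alternatives. Such agreements are exactly what has to be avoided here. Sample compression schemes (Moran and Yehudayoff, 2016) need not be invariant either. Uniform definitions of types over finite sets (Eshel and Kaplan, 2021) do describe concepts invariantly, but the known constructions use more than linearly many parameters. In game theory, Crawford and Haller (1990) model the lack of a common language by a similar symmetry constraint.

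Theorem 7 below is related to bases of permutation groups, that is, sets with trivial pointwise stabilizer. The difference between sequences and sets corresponds to the difference between the determining number of a graph and its cost of 2-distinguishing (see Boutin, 2020).

We use several classical tools: the lemma of Sauer (1972), the theorem of Hall (1935), and interpolation on VC classes by polynomials of low degree (Frankl and Pach, 1983; Smolensky, 1997). The counting step in Lemma 9 is the symmetrization argument of Vapnik and Chervonenkis (1971), used here to bound the number of patterns from below.

## 3. The invariant teaching dimension

Let $X$ be a finite instance space. An *example* is an element of $X\times\{+,-\}$. A *concept* is a function $c:X\to\{+,-\}$, which we identify with the set of all examples $(x,c(x))$. A *concept class* $C$ is a nonempty set of concepts. For $U\subseteq X$, the set of restrictions of its concepts to $U$ is written $C|_U$, and its members are called *patterns*. The VC-dimension $VCD(C)$ is the largest size of a set $U$ on which $C$ has all $2^{|U|}$ patterns.

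A *teaching set* for $c$ in $C$ is a subset of $c$ contained in no other concept of $C$. We write $\Delta(b,c)=\{x\mid b(x)\neq c(x)\}$ and $\rho(b,c)=|\Delta(b,c)|$. Logarithms are to base 2.

### 3.1 Renamings and protocols

**Definition 1** *A renaming is a permutation of the examples of the form $(x,l)\mapsto(\pi(x),\ell_x(l))$, where $\pi$ is a permutation of $X$ and each $\ell_x$ is a permutation of $\{+,-\}$. Two classes are equivalent if a renaming maps one onto the other. The renamings that map $C$ onto itself are its automorphisms, and they form the group $Aut(C)$.*

Renamings map concepts to concepts and preserve the distance $\rho$. If $H$ is a group of renamings, $Hc=\{hc\mid h\in H\}$ denotes the orbit of $c$.

We consider three formats for the *message* that the teacher sends:

- a *set* of examples;
- a *2-batch*, that is, a multiset in which every example occurs at most twice;
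- a *sequence* of examples.

The size $|M|$ of a message counts all occurrences. A message is *consistent* with $c$ if all its examples belong to $c$. Renamings act on messages example by example. In each format the teacher sends a single message and receives no feedback.

**Definition 2** *Fix a format. A protocol assigns to every class $C$ a teacher $\tau_C$ and a learner $\lambda_C$. The teacher maps each $c\in C$ to a nonempty finite set of messages consistent with $c$. The learner is a partial function from messages to $C$ with $\lambda_C(M)=c$ for all $M\in\tau_C(c)$. The protocol is collusion-free if, for all $C$, $c$, $M$ and all renamings $g$,*
$$\tau_{gC}(gc)=g\,\tau_C(c)\qquad\text{and}\qquad\lambda_{gC}(gM)=g\,\lambda_C(M),$$
*where one side of the second equation is defined if and only if the other is.*

For sets, this is Definition 13 of Zilles et al. (2011), with one necessary adjustment: the teacher may have several admissible messages, and the learner need not answer a message that is never sent. Without this adjustment no protocol would qualify. For example, on the class of the two constant concepts, no answer to the empty message is invariant under exchanging all labels. With the adjustment, the protocols of Zilles et al. are collusion-free as intended. One takes $\tau_C(c)$ to consist of all minimal subset teaching sets of $c$, or of all its recursive teaching sets.

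**Definition 3** *The order of a protocol on $C$ is the largest size of a message in $\bigcup_{c\in C}\tau_C(c)$. The invariant teaching dimension of $C$ is the smallest order on $C$ of any collusion-free protocol. According to the format, it is denoted by $ITD_{set}(C)$, $ITD_{2}(C)$ or $ITD_{seq}(C)$.*

We write $ITD$ in statements that hold for every format. Since a learner can ignore the order of the examples, both $ITD_{seq}$ and $ITD_2$ are at most $ITD_{set}$. The latter is at most $\min\{STD,RTD\}$.

### 3.2 An optimal protocol

Say that a message $M$ *anchors* $c$ in $C$ if it is consistent with $c$ and every $g\in Aut(C)$ with $gM=M$ satisfies $gc=c$.

**Theorem 4**

1. *Let $C$ have $N$ orbits under $Aut(C)$. Then $ITD(C)\le k$ if and only if there are representatives $c_1,\dots,c_N$ of these orbits and messages $M_1,\dots,M_N$ of size at most $k$ such that $M_i$ anchors $c_i$ and the $M_i$ lie in pairwise different orbits under $Aut(C)$.*
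2. *There is a collusion-free protocol whose order is $ITD(C)$ on every class $C$.*

*Proof.* Suppose a collusion-free protocol has order at most $k$ on $C$. Choose any representatives $c_i$ and any $M_i\in\tau_C(c_i)$. If $gM_i=M_l$ for some $g\in Aut(C)$, then $c_l=\lambda_C(gM_i)=gc_i$. Hence $l=i$ and $gc_i=c_i$. So the condition in Assertion 1 is necessary.

To prove sufficiency and Assertion 2, select one class $C$ from each equivalence class. For it, select concepts $c_i$ and messages $M_i$ that satisfy the condition with $k$ as small as possible. For $C'$ equivalent to $C$, put
$$\tau_{C'}(c')=\{gM_i\mid gC=C',\ gc_i=c'\},\qquad\lambda_{C'}(gM_i)=gc_i\quad\text{whenever }gC=C'.$$
The learner is well defined. Indeed, if $gM_i=g'M_l$ and $gC=g'C$, then $g^{-1}g'$ is an automorphism of $C$ that maps $M_l$ to $M_i$. So $l=i$, and $g^{-1}g'$ fixes $c_i$. The protocol is collusion-free by construction, and its order on $C'$ is at most $k$. □

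### 3.3 Separating the orbits

Theorem 4 sets the teacher two tasks: to anchor the target, and to indicate its orbit. The second task costs at most $d$ additional examples. To see this we recall a well-known interpolation property.

**Lemma 5** *Let $VCD(C)=d$ and $c\in C$. For $Y\subseteq X$ let $\chi_Y(b)$ be 1 if $b$ agrees with $c$ on $Y$, and 0 otherwise. Over any field, the functions $\chi_Y$ with $|Y|\le d$ span all functions on $C$.*

*Proof.* The $\chi_Y$ are the multilinear monomials in the Boolean variables $\chi_{\{x\}}$, so together they span all functions. If $|Y|>d$, some pattern on $Y$ is missing from $C|_Y$. Its indicator is a product of factors $\chi_{\{x\}}$ or $1-\chi_{\{x\}}$, one for each $x\in Y$, and it vanishes on $C$. Expanding this product expresses $\chi_Y$ on $C$ by functions $\chi_{Y'}$ with $Y'\subsetneq Y$. The claim follows by induction on $|Y|$. □

Let $M$ be consistent with a given concept $c$, and let $Y\subseteq X$. We write $M+Y$ for the message obtained by adding one copy of each example $(x,c(x))$, $x\in Y$, that does not yet occur in $M$. In a sequence, the new examples are appended in any fixed order.

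**Lemma 6** *Let $VCD(C)=d$, and let $c_1,\dots,c_N$ represent the orbits of $C$. Suppose $M_i$ is a message of size at most $k$, consistent with $c_i$, such that $M_i+Y$ anchors $c_i$ for every $Y\subseteq X$. Then $ITD(C)\le k+d$.*

*Proof.* For a message $M$, let $v(M)\in\mathbb{R}^N$ be the vector whose $l$-th entry counts the concepts in the orbit of $c_l$ that are consistent with $M$. This vector depends only on the orbit of $M$.

Fix $i$, and use Lemma 5 with $c=c_i$ to write the indicator of $\{c_i\}$ on $C$ as $\sum_{|Y|\le d}a_Y\chi_Y$. Multiply both sides by the indicator of being consistent with $M_i$, and sum over each orbit. This gives
$$e_i=\sum_{|Y|\le d}a_Y\,v(M_i+Y),\tag{1}$$
where $e_i$ is the $i$-th unit vector.

Let $I\subseteq\{1,\dots,N\}$. By (1), the vectors $v(M_i+Y)$ with $i\in I$ and $|Y|\le d$ span a space of dimension at least $|I|$. The corresponding messages therefore lie in at least $|I|$ different orbits. By Hall's theorem there are sets $Y_i$ of size at most $d$ such that the messages $M_i+Y_i$ lie in pairwise different orbits. Now apply Theorem 4. □

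## 4. Fixing a concept with linearly many instances

A renaming *fixes the instance* $x$ if it fixes the example $(x,+)$, or equivalently $(x,-)$. For a group $H$ of renamings and $T\subseteq X$, let $H_T$ be the subgroup of those elements that fix every instance in $T$. We will repeatedly use that
$$h\in H_T\ \text{ implies that $hb$ agrees with $b$ on $T$, for every concept } b.\tag{2}$$

The following theorem is the core of the paper.

**Theorem 7** *Let $VCD(C)=d$, let $G$ be a subgroup of $Aut(C)$, and let $c\in C$. Then there is a set $F\subseteq X$ with $|F|\le 960d$ such that $gc=c$ for all $g\in G_F$.*

If $d=0$, then $C=\{c\}$ and there is nothing to prove. For the rest of this section we fix $C$, $G$ and $c$, and assume $d\ge1$.

### 4.1 A single scale

For a subgroup $H$ of $G$, put
$$\operatorname{diam}(H)=\max_{h\in H}\rho(c,hc).$$
Since $\rho(hc,h'c)=\rho(c,h^{-1}h'c)$, this is the diameter of the orbit $Hc$. Our goal is to achieve $\operatorname{diam}(G_F)<1$.

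**Definition 8** *Let $j\ge0$ be an integer. For a subgroup $H$ of $G$ with $\operatorname{diam}(H)<2^{j+1}$, let*
$$\operatorname{cost}_j(H)=\min\{|T|\mid T\subseteq X,\ \operatorname{diam}(H_T)<2^j\}.$$
*The difficulty of a subgroup $P$ of $G$ at scale $j$ is the maximum of $\operatorname{cost}_j(H)$ over all subgroups $H$ of $P$ with $\operatorname{diam}(H)<2^{j+1}$.*

Both quantities are well defined, because $H_X$ is trivial and the trivial group has diameter 0.

The next lemma says that a group of high cost produces exponentially many patterns. It does so starting from any concept close to $c$, and one set of instances serves all these concepts on average.

**Lemma 9** *Let $H$ be a subgroup of $G$ with $\operatorname{diam}(H)<2^{j+1}$ and $\operatorname{cost}_j(H)=m\ge1$. Put $s=\max\{1,m-1\}$. Let $B$ be a set of concepts with $\rho(b,c)\le2^{j-3}$ for all $b\in B$. Then there is a set $U\subseteq X$ with $|U|\le2s$ and*
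$$\sum_{b\in B}\big|(Hb)|_U\big|\ \ge\ (9/8)^s\,|B|.$$

*Proof.* Choose $c^*\in Hc$ with $\rho(c,c^*)=\operatorname{diam}(H)$, and let $A=\Delta(c,c^*)$. As $m\ge1$, we have $2^j\le|A|<2^{j+1}$.

Let $t$ be any tuple of $m-1$ instances. By the definition of the cost, there is an $h_t\in H$ that fixes all entries of $t$ and satisfies $\rho(c,h_tc)\ge2^j$. Both $h_tc$ and $c^*$ lie in $Hc$, so
$$|A|\ \ge\ \rho(h_tc,c^*)\ =\ |A|+\rho(c,h_tc)-2\,|A\cap\Delta(c,h_tc)|.$$
Hence $|A\cap\Delta(c,h_tc)|\ge2^{j-1}$.

Now fix $b\in B$ and put $D_t=\Delta(b,h_tb)$. By (2), $D_t$ contains no entry of $t$. Since $\rho(h_tb,h_tc)=\rho(b,c)\le2^{j-3}$, we also have
$$|A\cap D_t|\ \ge\ 2^{j-1}-2\cdot2^{j-3}\ =\ 2^{j-2}\ \ge\ |A|/8.\tag{3}$$

We choose $U$ at random, from a distribution that does not depend on $b$, and show that the expected size of $(Hb)|_U$ is at least $(9/8)^s$. Summing over $b\in B$ then proves the lemma.

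*Case 1.* $m=1$. Here $t$ is the empty tuple. Let $U$ consist of one uniformly random instance of $A$. By (3), the concepts $b$ and $h_tb$ differ on it with probability at least $1/8$. So the expected number of patterns is at least $9/8$.

*Case 2.* $m\ge2$, so that $s=m-1$. Draw instances $x_{i,0},x_{i,1}$, $1\le i\le s$, independently and uniformly from $A$, and let $U$ be the set of all of them. For $\sigma\in\{0,1\}^s$ put
$$t(\sigma)=(x_{1,\sigma_1},\dots,x_{s,\sigma_s}),\qquad I(\sigma)=\{i\mid x_{i,1-\sigma_i}\in D_{t(\sigma)}\}.$$

Call $\sigma$ and $\sigma'$ similar if $h_{t(\sigma)}b$ and $h_{t(\sigma')}b$ agree on $U$. Suppose they are similar and $i\in I(\sigma)$. Then $x_{i,1-\sigma_i}\in D_{t(\sigma')}$, so this instance is not an entry of $t(\sigma')$. This forces $\sigma'_i=\sigma_i$. Thus the similarity class of $\sigma$ has at most $2^{s-|I(\sigma)|}$ members. Different similarity classes yield different patterns, and therefore
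$$\big|(Hb)|_U\big|\ \ge\ \sum_{\sigma\in\{0,1\}^s}2^{|I(\sigma)|-s}.$$

Fix $\sigma$ and condition on $t(\sigma)$. The other $s$ instances are still independent and uniform in $A$. By (3), each lies in $D_{t(\sigma)}$ with probability at least $1/8$. Hence the expectation of $2^{|I(\sigma)|}$ is at least $(9/8)^s$, and so is the expectation of the sum. □

### 4.2 Combining the scales

*Proof of Theorem 7.* Choose $J\ge0$ with $|X|<2^{J+1}$.

*First pass: from fine to coarse.* For $j=0,\dots,J$ we construct a set $U_j\subseteq X$, numbers $m_j$ and $s_j$, and a subclass $B_j\subseteq C$. We use the notation
$$P_j=G_{U_0\cup\dots\cup U_{j-1}},\qquad W_j=U_j\cup U_{j-5}\cup U_{j-10}\cup\cdots,\qquad w_j=s_j+s_{j-5}+s_{j-10}+\cdots.$$
In particular $P_0=G$. For $j<0$ we set $U_j=\emptyset$, $s_j=0$ and $B_j=\{c\}$. The construction maintains three properties, which hold trivially for $j<0$.

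(a) The concepts in $B_j$ have pairwise different patterns on $W_j$.

(b) $\rho(b,c)\le2^{j+2}$ for all $b\in B_j$.

(c) $|B_j|\ge(9/8)^{w_j}$.

Let $m_j$ be the difficulty of $P_j$ at scale $j$. If $m_j=0$, put $U_j=\emptyset$, $s_j=0$ and $B_j=B_{j-5}$. The three properties are then inherited.

If $m_j\ge1$, put $s_j=\max\{1,m_j-1\}$. Choose a subgroup $H$ of $P_j$ with $\operatorname{diam}(H)<2^{j+1}$ and $\operatorname{cost}_j(H)=m_j$. By (b), all concepts in $B_{j-5}$ are within distance $2^{j-3}$ of $c$. Let $U_j$ be the set that Lemma 9 provides for $H$ and $B_{j-5}$. For every $b\in B_{j-5}$ and every pattern in $(Hb)|_{U_j}$, select one concept $hb$, $h\in H$, with this pattern. Let $B_j$ consist of the selected concepts. They belong to $C$, because $H\subseteq Aut(C)$.

The group $H$ fixes all instances in $W_{j-5}$, so $hb$ agrees with $b$ there. Consequently, concepts selected for different $b$ differ on $W_{j-5}$. Concepts selected for the same $b$ differ on $U_j$. This proves (a) and, together with Lemma 9, also (c). Property (b) follows from
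$$\rho(hb,c)\ \le\ \rho(hb,hc)+\rho(hc,c)\ \le\ 2^{j-3}+2^{j+1}\ \le\ 2^{j+2}.$$

In either case we have
$$|U_j|\le2s_j\qquad\text{and}\qquad m_j\le2s_j.\tag{4}$$

*The total difficulty.* We claim that $w_j<48d$ for all $j$. Suppose instead that $y=w_j/d\ge48$. Since $|W_j|\le2w_j$, Sauer's lemma and properties (a) and (c) give
$$(9/8)^{w_j}\ \le\ \big|C|_{W_j}\big|\ \le\ \sum_{i=0}^{d}\binom{2w_j}{i}\ \le\ \Big(\frac{2ew_j}{d}\Big)^d.$$
Thus $(9/8)^y\le2ey$. But $(9/8)^{48}>285>96e$, and $(9/8)^y/y$ is increasing for $y\ge9$. This contradiction proves the claim. Applying it to the five residue classes of scales yields
$$\sum_{j=0}^{J}s_j\ =\ w_J+w_{J-1}+\dots+w_{J-4}\ \le\ 240d.\tag{5}$$

*Second pass: from coarse to fine.* Let $Q_{J+1}=G_{U_0\cup\dots\cup U_J}$. This is a subgroup of every $P_j$, and its diameter is at most $|X|<2^{J+1}$. For $j=J,\dots,0$, suppose that $Q_{j+1}$ is a subgroup of $Q_{J+1}$ with $\operatorname{diam}(Q_{j+1})<2^{j+1}$. It is then one of the groups over which the difficulty $m_j$ is a maximum. So there is a set $T_j$ with $|T_j|\le m_j$ such that $Q_j=(Q_{j+1})_{T_j}$ has diameter less than $2^j$.

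Let $F$ be the union of all sets $U_j$ and $T_j$. Then $G_F=Q_0$ has diameter less than 1, so it fixes $c$. By (4) and (5),
$$|F|\ \le\ \sum_{j=0}^J(|U_j|+m_j)\ \le\ 4\sum_{j=0}^Js_j\ \le\ 960d.\qquad\square$$

The argument has no analogue for teaching sets, and (2) shows why. A concept that merely agrees with $c$ on $W_{j-5}$ reproduces one pattern there. An automorphism that fixes $W_{j-5}$ reproduces all patterns of $B_{j-5}$. This is what makes the numbers of patterns multiply from one scale to the next.

## 5. Teaching with sequences

### 5.1 The linear bound

**Theorem 10**

1. *Every concept class $C$ satisfies $ITD_{seq}(C)\le961\,VCD(C)$.*
2. *For each $d$ there is a class $C$ with $VCD(C)=d$ and $ITD(C)=d$ in every format.*

*Proof.* Assertion 1. Let $d=VCD(C)$ and $G=Aut(C)$, and let $c_1,\dots,c_N$ represent the orbits. Let $F_i$ be the set that Theorem 7 provides for $c_i$. Let $M_i$ list the examples $(x,c_i(x))$, $x\in F_i$, in any order. An automorphism that fixes a sequence $M_i+Y$ fixes each of its entries. It therefore lies in $G_{F_i}$ and fixes $c_i$. Lemma 6 gives $ITD_{seq}(C)\le960d+d$.

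Assertion 2. Let $C$ contain all concepts over $d$ instances. Clearly $d$ examples suffice. If a message omits an instance $x$, then exchanging the labels at $x$ is an automorphism that fixes the message and moves every concept. Such a message anchors no concept, so $ITD(C)\ge d$ by Theorem 4. □

The sequences constructed here contain no repetitions. Alternatively, the order can be conveyed by giving the $i$-th example $i$ times. So $961d$ *distinct* examples also suffice in an unordered batch with arbitrary multiplicities.

### 5.2 Comparison to the Goldman–Mathias condition

One might suspect that the linear bound is due to the format rather than to the notion of collusion. To rule this out, we extend the condition of Goldman and Mathias to all three formats. A teacher and a learner are *valid* for $C$ if the learner returns $c$ on every message that is consistent with $c$ and contains one of the teacher's messages for $c$. Here "contains" means as a subset, as a sub-multiset, or as a subsequence.

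An assignment of sets $S_c\subseteq c$ to the concepts of $C$ is *non-clashing* if no two distinct concepts $c,c'$ are both consistent with $S_c\cup S_{c'}$. The smallest possible value of $\max_c|S_c|$ is $NCTD(C)$. Hanneke and Shaeiri (2026, Theorem 1) prove that there is a constant $\alpha>0$ such that, for every sufficiently large $d$, some finite class has VC-dimension $d$ and $NCTD$ at least $\alpha d^2$.

**Corollary 11** *In each of the three formats, the smallest order of a valid teacher is $\Theta(d^2)$ in the worst case over classes of VC-dimension $d$. The worst case of $ITD_{seq}$ is $\Theta(d)$.*

*Proof.* Take a valid pair, and choose one message $M_c$ of the teacher for each concept $c$. Suppose $c$ and $c'$ are both consistent with $M_c$ and $M_{c'}$. Some message consistent with both concepts then contains both $M_c$ and $M_{c'}$: their union for sets, their union with the larger multiplicities for 2-batches, and their concatenation for sequences. On this message the learner must return both $c$ and $c'$, so $c=c'$.

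The sets underlying the $M_c$ are therefore non-clashing, and the cited lower bound applies. Conversely, recursive teaching is valid (Zilles et al., 2011, Theorem 30) and has order $O(d^2)$ (Hu et al., 2017). The last statement is Theorem 10. □

## 6. Teaching with unordered batches

An automorphism can preserve a set of examples without fixing its members, so Theorem 7 does not directly yield unordered messages. It does, however, reduce the remaining ambiguity to a number of concepts that depends only on $d$.

### 6.1 Giving an example twice

We use the following result of Hanneke and Shaeiri (2026, Theorem 58). There is a constant $\kappa$ such that every finite class $D$ of VC-dimension $d'\ge1$ and Littlestone dimension $L$ satisfies $RTD(D)\le\kappa d'\log(1+L/d')$. Recall that $L\le\log|D|$, and that some concept of $D$ has a teaching set of size at most $RTD(D)$. Moreover, $z\log(1+a/z)$ is nondecreasing in $z$ for $a\ge0$. Hence, if $VCD(D)\le d$ and $d\ge1$, some concept of $D$ has a teaching set in $D$ of size at most
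$$\kappa\,d\,\log\Big(1+\frac{\log|D|}{d}\Big).\tag{6}$$

**Theorem 12** *Every class $C$ of VC-dimension $d\ge3$ satisfies $ITD_2(C)=O(d\log\log d)$.*

*Proof.* Let $G=Aut(C)$ and $c\in C$. Take $F$ from Theorem 7, and put
$$S=\{(x,c(x))\mid x\in F\},\qquad\Gamma=\{g\in G\mid gS=S\}.$$
The group $\Gamma$ permutes $S$. The kernel of this action is $G_F$, which fixes $c$. Hence the class $D=\Gamma c$ has at most $|F|!$ concepts, so $\log|D|\le960d\log(960d)$.

By (6), some concept of $D$ has a teaching set in $D$ of size $O(d\log\log d)$. Since $\Gamma$ acts transitively on $D$, the concept $c$ has a teaching set $E$ in $D$ of the same size.

Let $M$ contain each example of $S$ twice and each example of $E\setminus S$ once. Suppose $g\in G$ fixes $M+Y$ for some $Y\subseteq X$. The examples occurring twice in $M+Y$ are exactly those of $S$, so $g\in\Gamma$ and $gc\in D$. Furthermore, $gc$ is consistent with $g(M+Y)=M+Y$, and thus with $E$. It follows that $gc=c$.

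So every $M+Y$ anchors $c$, and $|M|\le1920d+|E|$. Doing this for one concept of each orbit and applying Lemma 6 completes the proof. □

The cited bound (6) is needed only for the double logarithm. Repeatedly choosing the minority label at an instance on which the remaining concepts disagree isolates a concept of $D$ with at most $\log|D|$ examples. Using this in place of (6) gives $ITD_2(C)=O(d\log d)$.

### 6.2 Sets without repetition

Call two different instances $x,x'$ *duplicates* in $C$ if $c(x)=c(x')$ for all $c\in C$, or $c(x)\ne c(x')$ for all $c\in C$. A duplicate can take the place of a second copy.

**Theorem 13** *Let $VCD(C)=d$.*

1. *If $d\ge3$ and every instance has a duplicate in $C$, then $ITD_{set}(C)=O(d\log\log d)$.*
2. *If $|Aut(C)|$ is 1 or a power of a prime, then $ITD_{set}(C)\le d$.*

*Proof.* Assertion 1. Let $\bar X$ contain one instance from each maximal family of mutual duplicates. Write $\bar c$ and $\bar C$ for the restrictions to $\bar X$. The map $c\mapsto\bar c$ is injective on $C$, and $VCD(\bar C)=d$.

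For every example $z$ there is exactly one example $\bar z$ over $\bar X$ that is consistent with the same concepts of $C$. An automorphism $g$ of $C$ preserves the relation of being consistent with the same concepts. It therefore induces a renaming $\bar g$ over $\bar X$ with $\bar g\bar z=\overline{gz}$. This renaming satisfies $\bar g\bar c=\overline{gc}$, so it is an automorphism of $\bar C$.

Take an optimal collusion-free protocol for 2-batches over $\bar X$. Let $c_1,\dots,c_N$ represent the orbits of $C$, and choose $M_i\in\tau_{\bar C}(\bar c_i)$. Form a set $S_i$ by replacing the second copy of each repeated example of $M_i$ with the example of $c_i$ at a duplicate instance. Then $|S_i|=|M_i|$, and applying $z\mapsto\bar z$ to $S_i$ gives back $M_i$.

If $gS_i=S_l$ for some $g\in Aut(C)$, then $\bar gM_i=M_l$. Collusion-freeness gives $\bar g\bar c_i=\bar c_l$, and hence $gc_i=c_l$. So $l=i$ and $g$ fixes $c_i$. Theorem 4 now yields $ITD_{set}(C)\le ITD_2(\bar C)$, and Theorem 12 applies.

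Assertion 2. Let $Aut(C)$ be a $p$-group with $N$ orbits on $C$. Consider the vectors $v(S)$ from the proof of Lemma 6 modulo $p$. Equation (1), with empty messages $M_i$, holds over $\mathbb{F}_p$ as well. Thus there are $N$ sets of at most $d$ examples whose vectors form a nonsingular matrix over $\mathbb{F}_p$. These sets lie in different orbits, since their vectors differ.

Some term of the determinant is nonzero, so the sets can be numbered $S_1,\dots,S_N$ in such a way that the $i$-th entry of $v(S_i)$ is not divisible by $p$. The stabilizer of $S_i$ is a $p$-group that permutes the concepts counted by this entry. It must therefore fix one of them. So $S_i$ anchors a concept of the $i$-th orbit, and Theorem 4 applies. □

Duplicating every instance of a class changes neither its VC-dimension nor its no-clash teaching dimension. On classes with duplicates, the two notions of collusion are thus separated in the original format of sets: the worst case is $O(d\log\log d)$ for one and $\Theta(d^2)$ for the other.

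## 7. Conclusions

The notion of collusion proposed by Zilles et al. admits an optimal protocol, characterized by a matching between orbits of concepts and orbits of messages. For sequences its worst-case sample complexity is linear in the VC-dimension. For batches with at most two copies of an example it is within a factor $O(\log\log d)$ of linear. In these formats, the quadratic cost of recursive and no-clash teaching comes from requiring robustness against added examples. Independence from the representation does not require it.

Our results concern sample size only. The optimal protocol fixes one convention for each equivalence class of concept classes, as Definition 2 allows. We do not claim that it is efficiently computable, or that its messages look helpful to a human learner.

The main question left open is whether $ITD_{set}$ is linear, or nearly linear, for all classes. Its worst case lies between $d$ and $O(d^2)$. In the proof of Theorem 12, repetition serves only to tell the examples of $S$ from the others. Without it, adding the set $E$ may create new symmetries of the message. It is also open whether the factor $\log\log d$ in Theorem 12 can be removed.
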